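# Momentum Reduces the Sample Complexity of Streaming PCA

Claude

*Autonomous unpublished manuscript*

## Abstract

Oja's algorithm is the standard method for estimating a top eigenvector in one pass with linear memory. Momentum is known to save iterations when large mini-batches are used. However, it has not been shown to save samples, and the worst-case optimality of Oja's algorithm has been read as a sign that it cannot. In this paper, we show that momentum can reduce the sample complexity of streaming PCA by a polynomial factor. We establish (i) an instance-dependent error bound for a single-sample momentum method, whose sample threshold is at most the geometric mean of the best known threshold for Oja's algorithm and the statistical threshold, up to logarithmic factors; and (ii) a lower bound for Oja's algorithm that holds for arbitrary adaptive stepsizes and batch sizes. For Gaussian data in dimension $d$ whose spectrum has a square-root edge, our method needs $\tilde O(d^{4/3})$ samples, which is optimal among all estimators up to logarithmic factors, while Oja's algorithm needs $\tilde\Omega(d^{5/3})$.

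## 1 Introduction

Oja's algorithm (Oja, 1982) is a stochastic power method for principal component analysis (PCA) that stores one vector and reads each sample once. With exact matrix–vector products, momentum improves the dependence of the power method on the eigengap $\Delta$ from $1/\Delta$ to $1/\sqrt\Delta$. De Sa et al. (2018) asked whether this gain carries over to streaming data. They observed that adding a momentum term does not accelerate Oja's algorithm, and they recovered the accelerated iteration count only through mini-batching or variance reduction. They related this failure to the lower bound of Allen-Zhu and Li (2017), by which the sample complexity of Oja's algorithm is already optimal in the gap.

However, that lower bound concerns the worst instance with a given gap. For a covariance matrix with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$, let $\Delta_j=\lambda_1-\lambda_j$, let $\Delta=\Delta_2$, and define

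$$
n_p:=\frac1{\Delta^{2-p}}\sum_{j\ge2}\frac{\lambda_1\lambda_j}{\Delta_j^{p}},\qquad\text{so that}\qquad n_2\le n_{3/2}\le n_1\le n_0 .
$$

For $n$ Gaussian samples, the asymptotic squared error of offline PCA is $n_2/n$ (Anderson, 1963). The sharpest bounds for Oja's algorithm are of order $n_1/n$ (Li et al., 2018; Liang, 2021), and $n_1$ can exceed $n_2$ by a power of $d$. This leaves open whether Oja's algorithm really needs $n_1$ samples, and whether momentum can succeed with fewer.

**Contributions.** We answer both questions.

- We give a one-pass momentum method that uses one sample per step and $O(d\log n)$ memory. Under a fourth moment condition, it reaches error $O(n_2/n)$ from a random start after $\tilde O(1+n_{3/2})$ samples, where $n_{3/2}\le\sqrt{n_1n_2}$. The general bound applies to any stream of i.i.d. symmetric matrices with a positive semidefinite mean and finite second moments.
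- We prove an instance-dependent lower bound for Oja's algorithm on Gaussian data. It allows stepsizes and batch sizes that depend on all past samples and on the true covariance.
- On spectra with a square-root edge, the two bounds are $\tilde O(d^{4/3})$ and $\tilde\Omega(d^{5/3})$. A polynomial separation remains when our method is restricted to $O(d)$ memory. To our knowledge, this is the first proof that momentum saves a polynomial factor in samples for streaming PCA.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $X^+$ for the pseudo-inverse. The angle between the lines through $u$ and $v$ has sine $\sin(u,v)$ and cosine $\cos(u,v)$. Logarithms are natural unless a base is shown. The symbols $\tilde O$ and $\tilde\Omega$ hide logarithmic factors, and $c,C$ are positive absolute constants.

## 2 Related Work

Finite-sample bounds for Oja's algorithm have been developed in a line of works. Jain et al. (2016) match the matrix Bernstein bound, which corresponds to $n_0/n$. Allen-Zhu and Li (2017) and Huang et al. (2021) treat several components. For sub-Gaussian data, Li et al. (2018) and Liang (2021) obtain error $\tilde O(n_1/n)$ once $n$ is large enough. Averaging the iterates improves the asymptotic error (Tripuraneni et al., 2018; see also Pham et al., 2026), whereas our main concern is how large $n$ must be. We handle the random start with the second-moment argument of Jain et al. (2016).

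The mini-batch power method is analyzed by Hardt and Price (2014), and its accelerated version by De Sa et al. (2018). Their sample bounds scale with the noise variance divided by $\Delta^2$. Carrying more columns replaces $\Delta$ by the gap to a later eigenvalue (Balcan et al., 2016). On the spectrum in Section 5, polylogarithmically many columns change that gap only by a polylogarithmic factor. Garber et al. (2016) reduce eigenvector computation to linear systems by shift-and-invert, and our outer loop follows their scheme. Their streaming result starts from a warm initial vector and also scales with the variance divided by $\Delta^2$.

For least squares, Jain et al. (2018) show that suitable momentum accelerates single-sample SGD, although heavy-ball momentum need not (Kidambi et al., 2018). Li et al. (2023) analyze accelerated SGD within each eigen-subspace and control time-summed second moments through one scalar feedback inequality, extending Zou et al. (2021). We use this technique in Lemma 6.2. Summing momentum buffers with geometrically spaced damping rates is due to Lucas et al. (2019). Yarotsky (2025) shows that memory on many time scales accelerates SGD on power-law quadratics. The estimates that we need for such a recursion are proved in Appendix B.

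## 3 Preliminaries

### 3.1 Streaming PCA and the Accelerated Method

We observe i.i.d. symmetric $d\times d$ matrices $A_t$ with mean $\Sigma=\sum_j\lambda_jv_jv_j^\top$, and the goal is to estimate $v_1$. The main example is $A_t=x_tx_t^\top$. We write $E_t=A_t-\Sigma$, and $A,E$ for generic copies.

The method, which we call accelerated streaming PCA (ASPCA), runs the power method on a random approximation of $(\sigma I-\Sigma)^{-1}$ for a shift $\sigma$ slightly above $\lambda_1$.

**Inner loop.** Fix an integer $L\ge1$ and reals $q\ge2$ and $N>0$. Let $a_\ell=q^{-\ell}$ for $0\le\ell<L$. Given a shift $\sigma$, a scale $\mu>0$, a length $\tau$ and an input $b$, set $\eta=1/(LN^2\mu)$ and $z_0=u_{\ell,0}=0$. For $0\le t<\tau$, read a fresh sample $A_t$ and compute

$$
\begin{aligned}
g_t&=(\sigma I-A_t)z_t-b,\\
u_{\ell,t+1}&=\frac{2-a_\ell}{2+a_\ell}\,u_{\ell,t}-\frac{2}{2+a_\ell}\,g_t\qquad(0\le \ell<L),\\
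z_{t+1}&=z_t+\eta\sum_{\ell}u_{\ell,t+1}.
\end{aligned}\tag{3.1}
$$

The output is $\tau^{-1}\sum_{t=1}^\tau z_t$. It is linear in $b$, so we write it as $Mb$. The random matrix $M$ is never formed.

**Outer loop.** A *stage* with parameters $(\sigma,\mu)$ and lengths $\tau_1,\dots,\tau_K$ draws $w\sim\mathcal N(0,I)$ and returns $y=M_K\cdots M_1w$, where $M_k$ is an inner loop of length $\tau_k$. Given an upper bound $\Lambda$ on $\lambda_1$ and integers $J,K,T$, ASPCA proceeds as follows.

1. Set $\sigma_0=2\Lambda$ and $\mu_0=\Lambda$.
2. For $i=0,\dots,J-1$, run a stage with $(\sigma_i,\mu_i)$ and all lengths equal to $T$. With its output $y$, set
$$\sigma_{i+1}=\sigma_i-\|y\|^{-1/K}+3\mu_i/4,\qquad \mu_{i+1}=\mu_i/2 .$$
3. Run a stage with $(\sigma_J,\mu_J)$ and lengths $\tau_k=T+\lfloor 2^{k-K-2}n\rfloor$. Return $\hat v=y/\|y\|$.

If some stage returns zero, the output is arbitrary. The method stores $O(L)$ vectors. Each sample costs one product $A_tz_t$ and $O(Ld)$ further operations.

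### 3.2 Assumptions

**Assumption 3.1 (Regularity).** We have $d\ge2$, $\mathbb E\|A\|^2<\infty$, $\Sigma\succeq0$ and $\Delta>0$.

Like the stepsize rules for Oja's algorithm cited above, our parameters use an estimate of the gap. They do not use the noise level or the rest of the spectrum.

**Assumption 3.2 (Prior knowledge).** The method is given $\hat\Delta\in[\Delta/2,\Delta]$ and $\Lambda\in[\lambda_1,nd\lambda_1]$.

The last assumption is needed only to express the bound through the eigenvalues.

**Assumption 3.3 (Fourth moment condition).** We have $A=xx^\top$, and $\mathbb E(u^\top x)^4\le\psi\,(u^\top\Sigma u)^2$ for all $u$.

Centered Gaussian data satisfy this condition with $\psi=3$.

## 4 Main Results

### 4.1 Error Bound of ASPCA for General Matrix Streams

The bound weights the noise in each eigen-subspace by its distance from the top of the spectrum. Let $G=(\lambda_1+\Delta)I-\Sigma$ and define

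$$
V_p:=\big\|\mathbb E[EG^{-p}E]\big\|,\qquad
V_\perp:=\big\|\mathbb E\big[E\big((\lambda_1I-\Sigma)^+\big)^2E\big]\big\|,\qquad
n_\star:=\frac{\sqrt{\lambda_1}+V_{3/2}}{\sqrt\Delta}.
$$

**Parameter choice.** Given a sample budget $n$, pick an integer $1\le L\le\log_2n$ and set

$$
q=n^{1/L},\quad J=\Big\lceil\log_2\frac{8\Lambda}{\hat\Delta}\Big\rceil,\quad K=\lceil20\log(nd)\rceil,\quad T=\Big\lfloor\frac n{4JK}\Big\rfloor,\quad N=\frac T{800qL}.\tag{4.1}
$$

The method then reads at most $(J+1)KT+n/2\le n$ samples.

**Theorem 4.1.** *There are absolute constants $C_0,C_1$ with the following property. Under Assumptions 3.1 and 3.2, with the parameters in (4.1), if*

$$
n^{1-2/L}\ge C_0\,n_\star\log^4(nd),\tag{4.2}
$$

*then with probability at least $9/10$,*

$$
\sin^2(\hat v,v_1)\le \frac{C_1V_\perp}{n}+(nd)^{-20}.
$$

For $L=\lfloor\log_2n\rfloor$ we have $n^{2/L}\le16$, so the threshold is $\tilde O(n_\star)$. For constant $L\ge3$, the memory is $O(d)$ and the threshold is $\tilde O(n_\star^{L/(L-2)})$.

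**Remark 4.2.** Both $V_{3/2}/\sqrt\Delta$ and $V_\perp$ are at most $V_0/\Delta^2$, where $V_0=\|\mathbb EE^2\|$ is the usual matrix variance. Theorem 4.1 therefore recovers the matrix Bernstein sample complexity up to logarithmic factors, without assuming bounded samples.

**Remark 4.3.** Averaging $B$ samples per step divides every $V_p$ by $B$. With $B=\lceil V_{3/2}/\sqrt{\lambda_1}\rceil$, the threshold is reached in $\tilde O(\sqrt{\lambda_1/\Delta})$ steps and $\tilde O(n_\star)$ samples. Thus the savings in samples and in iterations hold together.

### 4.2 Implication for Covariance Matrices

**Corollary 4.4.** *Under Assumptions 3.1–3.3, take $L=\lfloor\log_2n\rfloor$ in (4.1). If $n\ge C\psi(1+n_{3/2})\log^4(nd)$, then with probability at least $9/10$,*

$$
\sin^2(\hat v,v_1)\le\frac{C\psi}{n}\sum_{j\ge2}\frac{\lambda_1\lambda_j}{(\lambda_1-\lambda_j)^2}+(nd)^{-20}.
$$

For Gaussian data, the leading term is the asymptotic error of offline PCA up to a constant. By the Cauchy–Schwarz inequality, $n_{3/2}\le\sqrt{n_1n_2}$. This geometric mean plays the role that $\sqrt{\kappa\tilde\kappa}$ plays for least squares in Jain et al. (2018).

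## 5 Comparison between ASPCA and Oja's Algorithm

An *Oja-type method* starts from $y_0\sim\mathcal N(0,I)$. In round $t$ it chooses a batch size and a stepsize $\eta_t\in[0,\infty]$, reads a fresh batch $\mathcal B_t$, and sets

$$
y_{t+1}\ \propto\ y_t+\eta_t\sum_{i\in\mathcal B_t}x_ix_i^\top y_t .
$$

The choice $\eta_t=\infty$ is the mini-batch power method. All choices, including when to stop, may depend on the past and on $\Sigma$. Let $\delta_j=\Delta_j/\lambda_1$.

**Theorem 5.1.** *Let $x_i\sim\mathcal N(0,\Sigma)$ with $\Delta>0$, and let $2\le k\le m\le d$ satisfy $10\log(3m)\,\delta_k\le\delta_m\le1/2$. Suppose that an Oja-type method reads at most $n$ samples, where*

$$
n\le10^{-6}\,\frac{m}{\delta_m\delta_k}.
$$

*Then with probability at least $9/10$, all of its iterates satisfy*

$$
\cos^2(y_t,v_1)\le\frac{512\log(10(n+1))}{k}.
$$

To compare this bound with $n_1$, suppose that all eigenvalues are at least $\lambda_1/2$, and note that $\max_{m\ge2}m/\delta_m\ge(\log d)^{-1}\sum_{j\ge2}1/\delta_j$. Take $k$ of order $\log n$. The lower bound is then $\tilde\Omega(n_1)$ whenever $\delta_k=\tilde O(\delta_2)$ and the maximizing $m$ satisfies the hypothesis.

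We now specialize to the eigenvalue spacing found at the edge of Wigner and Wishart spectra.

**Corollary 5.2.** *Let $x_i\sim\mathcal N(0,\Sigma)$ with $\lambda_j=1-\frac12\big(\frac{j-1}{d}\big)^{2/3}$, where $d$ is sufficiently large. Let $0<\epsilon\le1/9$.*

1. *ASPCA achieves $\sin^2(\hat v,v_1)\le\epsilon$ with probability at least $9/10$ using $O\big(d^{4/3}(\log^5d+1/\epsilon)\big)$ samples.*
2. *If an Oja-type method reads at most $c\,d^{5/3}/\log^{2/3}d$ samples, then with probability at least $9/10$ all of its iterates have $\sin^2(y_t,v_1)\ge0.99$.*
3. *Any estimator that achieves the guarantee in part 1 for every $\Sigma$ with this spectrum needs $\Omega(d^{4/3}/\epsilon)$ samples.*

**Remark 5.3.** With $L=11$ and constant $\epsilon$, Theorem 4.1 gives $O(d)$ memory and $\tilde O(d^{44/27})$ samples on this spectrum. Since $44/27<5/3$, the separation does not rely on the logarithmic number of buffers.

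## 6 Proof Sketch

The upper bound has two difficulties. First, the gradient noise in (3.1) is proportional to the iterate, so any noise amplified by momentum feeds back into the recursion. Second, the initial overlap with $v_1$ is about $d^{-1/2}$, which can be far below the relative error of an inner loop. We address these in turn. The complete proofs are in the appendices.

### 6.1 Noise Amplification within Each Eigen-subspace

Let $H=\sigma I-\Sigma$. In the eigen-subspace of an eigenvalue $h$ of $H$, put $\kappa=\eta h$. Without noise, the gradient $f_t$ and the buffers satisfy

$$
u_{\ell,t+1}-u_{\ell,t}=-a_\ell\,\frac{u_{\ell,t+1}+u_{\ell,t}}2-f_t,\qquad f_{t+1}=f_t+\kappa\sum_\ell u_{\ell,t+1}.\tag{6.1}
$$

Let $P_t$ be the solution $f_t$ with $f_0=1$ and $u_{\ell,0}=0$, and let $Q_t=P_{t+1}-P_t$. Then $P_t$ describes the decay of the initial error, and $Q_t$ describes the response to one noise term.

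**Lemma 6.1.** *If $\omega:=\sqrt{\kappa L}\in[q^{-L},1]$, then*

$$
\sup_tP_t^2\le2,\qquad\sum_{t\ge0}P_t^2\le\frac{2qL}{\omega},\qquad\sum_{t\ge0}Q_t^2\le2qL\,\omega .
$$

The last bound grows like $\sqrt h$. For plain SGD the corresponding sum is $\eta h/(2-\eta h)$, which grows like $h$. This difference is what replaces $V_1/\Delta$ by $V_{3/2}/\sqrt\Delta$.

### 6.2 The Inner Loop as a Random Resolvent

**Lemma 6.2.** *Suppose that*

$$
\mu I\preceq H\preceq N^2\mu I,\qquad 4qL\,\mu^{-1/2}\big\|\mathbb E[EH^{-3/2}E]\big\|\le N\le q^L,\qquad\tau\ge800qLN.\tag{6.2}
$$

*Then the matrix $M$ of the inner loop has the following properties.*

*(a) $\mathbb EM=\phi(H)$, where $0.95\le h\phi(h)\le1.05$ for every eigenvalue $h$ of $H$.*

*(b) For every vector $b$ and every orthogonal projector $\Pi$ that commutes with $H$,*

$$
\mathbb E\|\Pi(M-\mathbb EM)b\|^2\le\frac{72}{\tau}\,\big\|\mathbb E[E\,\Pi H^{-2}E]\big\|\,\|H^{-1}b\|^2 .
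$$

*(c) $M^\top$ has the same distribution as $M$.*

By part (a), the bias does not rotate the eigenvectors, so constant accuracy is enough. Part (c) addresses the second difficulty. It turns (b) into a bound on the total noise that all $d$ input directions send into $v_1$.

## 7 Conclusion

We showed that momentum reduces the number of samples needed for streaming PCA. The threshold drops from $n_1$ to $\tilde O(1+n_{3/2})$, and beyond it the error matches the Gaussian offline rate. On spectra with a square-root edge, this is statistically optimal up to logarithmic factors, while Oja's algorithm loses a factor $\tilde\Omega(d^{1/3})$ under any tuning.

We have not optimized constants or logarithms. Our lower bound covers the iterates of single-vector methods, and it does not cover block or averaged variants. When $n_{3/2}$ is much larger than $n_2$, it remains open whether every algorithm with nearly linear memory needs $\tilde\Omega(n_{3/2})$ samples.

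## Appendix A: Proof of Main Results

### A.1 Proof of Theorem 4.1

We need the following lemma on random products, which is proved in Appendix E.

**Lemma A.1.** *Let $X_1,\dots,X_K$ be independent random $d\times d$ matrices. Suppose that each $\mathbb EX_k$ is symmetric, has norm one, and fixes the same unit vector $v$. Let $\Xi_k=X_k-\mathbb EX_k$, and suppose that*

$$
\max\big\{\|\mathbb E\,\Xi_k^\top\Xi_k\|,\ \|\mathbb E\,\Xi_k\Xi_k^\top\|\big\}\le\nu_k,\qquad\nu:=\sum_k\nu_k\le1/8 .
$$

*Let $\tilde y=X_K\cdots X_1w$ for an independent $w\sim\mathcal N(0,I)$.*

*(a) We have $\mathbb E\|\tilde y\|^2\le2d$, and $\Pr(|v^\top \tilde y|\le\varepsilon/2)\le8\nu+\varepsilon$ for every $\varepsilon>0$.*

*(b) Let $\Pi=I-vv^\top$. If $\|\Pi\,\mathbb EX_k\|\le1/4$ and $\|\mathbb E\,\Xi_k^\top\Pi\,\Xi_k\|\le\nu_k'$ for all $k$, then*

$$
\mathbb E\|\Pi \tilde y\|^2\le4^{-K}d+2\sum_{k}4^{k-K}\nu_k' .
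$$

**Step 1: parameters.** Call stage $i$ *valid* if $\sigma_i-\lambda_1\in[\mu_i,2\mu_i]$. Stage $0$ is valid. Consider any valid stage, condition on the past, and drop the index $i$.

The choice of $J$ gives $\mu\ge\mu_J\in[\Delta/32,\Delta/8]$. Hence $H\succeq\mu I$ and $H\succeq G/32$. Since $H$ and $G$ commute,

$$
\big\|\mathbb E[EH^{-2}E]\big\|\le\mu^{-1/2}\big\|\mathbb E[EH^{-3/2}E]\big\|\le1024\,n_\star,\qquad\frac{\|H\|}{\mu}\le\frac{34\lambda_1}{\Delta}\le34\,n_\star^2.\tag{A.1}
$$

Condition (4.2) reads $n\ge C_0q^2n_\star\log^4(nd)$, and $n_\star\ge\sqrt{\lambda_1/\Delta}\ge1$. For large $C_0$ this implies $\Lambda/\hat\Delta\le2n^3d$, so $J$, $K$ and $L$ are all $O(\log(nd))$. It follows that

$$
T\ge c\,C_0\,q^2n_\star\log^2(nd),\qquad N\ge c\,C_0\,qL\,n_\star .
$$

Also $N\le n=q^L$, and every length is at least $T=800qLN$. Thus (6.2) holds when $C_0$ is large enough.

Let $h_1=\sigma-\lambda_1$ and $X_k=M_k/\|\mathbb EM_k\|$. By Lemma 6.2(a),

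$$
0.95\le h_1\|\mathbb EM_k\|\le1.05.\tag{A.2}
$$

By Lemma 6.2(b) with $\Pi=I$ and by Lemma 6.2(c), the variance bounds in Lemma A.1 hold with $\nu_k=80\cdot1024\,n_\star/T$. After enlarging $C_0$, we have

$$
8(J+1)\nu\le0.04,\qquad 2J/n\le0.02.\tag{A.3}
$$

**Step 2: locating the shift.** In a valid stage $i<J$, all the matrices $\mathbb EM_k$ are equal and positive definite. Apply Lemma A.1(a), with $v$ a top eigenvector of this matrix and $\varepsilon=1/n$. Together with Markov's inequality, it shows that

$$
(nd)^{-1}\le\|\tilde y\|\le nd
$$

with probability at least $1-8\nu-2/n$. The stage returns $y=\|\mathbb EM_1\|^K\tilde y$. By (A.2) and the choice of $K$,

$$
\frac{\|y\|^{-1/K}}{h_1}\in\Big[\frac{e^{-1/20}}{1.05},\frac{e^{1/20}}{0.95}\Big]\subset\Big[\frac78,\frac98\Big].
$$

Since $h_1\le2\mu_i$, the estimate $\|y\|^{-1/K}$ is within $\mu_i/4$ of $h_1$. Therefore $\sigma_{i+1}-\lambda_1\in[\mu_i/2,\mu_i]$, and stage $i+1$ is valid.

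**Step 3: the last stage.** Suppose that stage $J$ is valid. Then $h_1\le\Delta/4$, so all other eigenvalues of $H$ are at least $5h_1$. Let $\Pi=I-v_1v_1^\top$. By Lemma 6.2(a), each $\mathbb EX_k$ fixes $v_1$, and

$$
\|\Pi\,\mathbb EX_k\|\le\frac{1.05}{5\cdot0.95}<\frac14 .
$$

Moreover $\Pi H^{-2}\preceq((\lambda_1I-\Sigma)^+)^2$, so Lemma 6.2(b) allows $\nu_k'=80V_\perp/\tau_k$. Since $\tau_k\ge2^{k-K-2}n$, Lemma A.1(b) gives

$$
\mathbb E\|\Pi\tilde y\|^2\le4^{-K}d+1280\,V_\perp/n .
$$

Apply Markov's inequality and Lemma A.1(a) with $\varepsilon=1/50$. With probability at least $1-8\nu-0.04$,

$$
\sin^2(\hat v,v_1)\le\frac{\|\Pi\tilde y\|^2}{(v_1^\top\tilde y)^2}\le5\cdot10^5\Big(4^{-K}d+\frac{1280\,V_\perp}{n}\Big).
$$

Since $4^{-K}\le(nd)^{-27}$, the first term is at most $(nd)^{-20}$ for large $C_0$. By (A.3), the total failure probability over all stages is at most $0.1$. ∎

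### A.2 Proof of Corollary 4.4

Let $F=\sum_jf_jv_jv_j^\top$ with $f_j\ge0$, and let $u$ be a unit vector. Since $\mathbb E[EFE]=\mathbb E[AFA]-\Sigma F\Sigma$, the Cauchy–Schwarz inequality and Assumption 3.3 give

$$
u^\top\mathbb E[EFE]u\le\sum_jf_j\,\mathbb E\big[(v_j^\top x)^2(u^\top x)^2\big]\le\psi\lambda_1\sum_jf_j\lambda_j .
$$

Hence $V_\perp\le\psi n_2$ and $V_{3/2}/\sqrt\Delta\le\psi(\lambda_1^2/\Delta^2+n_{3/2})$. From $\lambda_1^2\le\Delta^2+2\lambda_1\lambda_2$ we obtain

$$
\sqrt{\lambda_1/\Delta}\le\lambda_1^2/\Delta^2\le1+2n_{3/2}.
$$

As $\psi\ge1$, this gives $n_\star\le5\psi(1+n_{3/2})$, and Theorem 4.1 applies. ∎

### A.3 Proof of Corollary 5.2

Here $\Delta=d^{-2/3}/2$, $\Delta_j=(j-1)^{2/3}\Delta$, and all eigenvalues lie in $[1/2,1]$. Therefore

$$
n_p=\Theta\Big(d^{4/3}\sum_{i=1}^{d-1}i^{-2p/3}\Big),\qquad n_2=\Theta(d^{4/3}),\qquad n_{3/2}=\Theta(d^{4/3}\log d).
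$$

Part 1 follows from Corollary 4.4.

For part 2, apply Theorem 5.1 with $m=d$ and $k=\lceil51200\log(10(d^2+1))\rceil$. For large $d$ we have $\delta_m\in[1/4,1/2]$ and $\delta_k=O((\log d/d)^{2/3})$, so the hypotheses hold when $c$ is small enough.

For part 3, let $\Sigma'$ be obtained from $\Sigma$ by a rotation in the plane of $v_1,v_2$ through an angle $\theta$ with $\sin\theta=3\sqrt\epsilon$. The sine of the angle is a metric on lines, so no output is accurate for both $\Sigma$ and $\Sigma'$. The two laws of the sample must therefore have total variation distance at least $0.8$. Their Kullback–Leibler divergence is $n\Delta^2\sin^2\theta/(2\lambda_1\lambda_2)$. By Pinsker's inequality it is at least $1.28$, which gives $n=\Omega(d^{4/3}/\epsilon)$. ∎

## Appendix B: Properties of the Momentum Recursion

In this section we prove Lemma 6.1. For any solution of (6.1), define

$$
S_t=\sum_\ell u_{\ell,t},\quad\bar u_{\ell,t}=\frac{u_{\ell,t+1}+u_{\ell,t}}2,\quad\dot u_{\ell,t}=u_{\ell,t+1}-u_{\ell,t},\quad f_{-1}=f_0-\kappa S_0 .
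$$

Then $\dot u_{\ell,t}=-a_\ell\bar u_{\ell,t}-f_t$ and $f_t-f_{t-1}=\kappa S_t$ for all $t\ge0$.

### B.1 Energy and Stability

Let $\mathcal E_t=\sum_\ell u_{\ell,t}^2+f_tf_{t-1}/\kappa$. Multiply the equation for $\dot u_{\ell,t}$ by $2\bar u_{\ell,t}$, sum over $\ell$, and use $2\kappa\sum_\ell\bar u_{\ell,t}=f_{t+1}-f_{t-1}$. This gives

$$
\mathcal E_{t+1}-\mathcal E_t=-2\sum_\ell a_\ell\bar u_{\ell,t}^2.\tag{B.1}
$$

Next, $f_tf_{t-1}/\kappa=f_t^2/\kappa-f_tS_t\ge f_t^2/(2\kappa)-\kappa S_t^2/2$. Since $\kappa L\le1$, we have $\kappa S_t^2\le\sum_\ell u_{\ell,t}^2$, and therefore

$$
\mathcal E_t\ge\frac12\sum_\ell u_{\ell,t}^2+\frac{f_t^2}{2\kappa}.\tag{B.2}
$$

By (B.1) and (B.2), $\bar u_{\ell,t}\to0$. Adding the equations for $\dot u_{\ell,t}$ and $\dot u_{\ell,t+1}$ then shows that $f_t+f_{t+1}\to0$. Consequently,

$$
-4f_t+o(1)=f_{t+1}-2f_t+f_{t-1}=\kappa\sum_\ell\dot u_{\ell,t}=-\kappa Lf_t+o(1).
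$$

Thus $f_t\to0$, and then $u_{\ell,t}\to0$. Every solution of this finite-dimensional linear recursion tends to zero, so the convergence is geometric and all series below converge absolutely.

We use two solutions.

- The solution $f_t=P_t$ has $u_{\ell,0}=0$, $f_{-1}=f_0=1$ and $\mathcal E_0=1/\kappa=L/\omega^2$. By (B.1) and (B.2), $P_t^2\le2$.
- Its forward difference $f_t=Q_t$ has $u_{\ell,0}=-2/(2+a_\ell)$, $f_{-1}=0$ and $\mathcal E_0\le L$.

Both satisfy $f_{-1}u_{\ell,0}=0$ and $u_{\ell,0}^2\le\mathcal E_0$ for every $\ell$. It remains to show that, for both solutions, $F:=\sum_{t\ge0}f_t^2$ is at most $2q\omega\mathcal E_0$.

### B.2 Correlation between Buffers

Because $\omega\in[q^{-L},1]$, there is an index $k$ with $\omega\le a_k\le q\omega$. Let $D_\ell=a_\ell\sum_t\bar u_{\ell,t}^2$. By (B.1), $\sum_\ell D_\ell=\mathcal E_0/2$.

For $\ell\ne k$ we have $\dot u_{k,t}-\dot u_{\ell,t}=-a_k\bar u_{k,t}+a_\ell\bar u_{\ell,t}$. Multiplying by $\bar u_{k,t}-\bar u_{\ell,t}$ and summing over $t$ yields

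$$
-\tfrac12(u_{k,0}-u_{\ell,0})^2=-D_k-D_\ell+(a_k+a_\ell)\sum_t\bar u_{k,t}\bar u_{\ell,t}.
$$

Hence $\sum_t\bar u_{k,t}\bar u_{\ell,t}\le\mathcal E_0/(2a_k)$. The same bound holds for $\ell=k$, since $D_k\le\mathcal E_0/2$.

Furthermore,

$$
f_t^2=(\dot u_{\ell,t}+a_\ell\bar u_{\ell,t})^2\ge\dot u_{\ell,t}^2+a_\ell(u_{\ell,t+1}^2-u_{\ell,t}^2),
$$

so $\sum_t\dot u_{\ell,t}^2\le F+\mathcal E_0$. Combining these bounds and using $a_k\le1$, we obtain for every $\ell$

$$
\sum_tu_{k,t}u_{\ell,t}=\frac{u_{k,0}u_{\ell,0}}2+\sum_t\Big(\bar u_{k,t}\bar u_{\ell,t}+\frac{\dot u_{k,t}\dot u_{\ell,t}}4\Big)\le\frac{5\mathcal E_0}{4a_k}+\frac F4.\tag{B.3}
$$

### B.3 Proof of Lemma 6.1

Multiply $f_t=-\dot u_{k,t}-a_k\bar u_{k,t}$ by $f_t$ and sum by parts. The boundary term $f_{-1}u_{k,0}$ vanishes, so

$$
F=\kappa\sum_tS_tu_{k,t}-a_k\sum_tf_t\bar u_{k,t}\le\omega^2\Big(\frac{5\mathcal E_0}{4a_k}+\frac F4\Big)+\frac F4+a_kD_k,
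$$

where the inequality uses (B.3) and $|xy|\le x^2/4+y^2$. Since $\omega\le1$ and $D_k\le\mathcal E_0/2$,

$$
F\le\mathcal E_0\Big(\frac{5\omega^2}{2a_k}+a_k\Big)\le\mathcal E_0\,\omega\max\Big\{\frac72,\ \frac5{2q}+q\Big\}\le2q\omega\mathcal E_0,
$$

where the second inequality holds by convexity in $a_k\in[\omega,q\omega]$, and the third because $q\ge2$. ∎

## Appendix C: Bias and Variance of the Inner Loop

In this section we prove Lemma 6.2. Each eigenvalue $h$ of $H$ has

$$
\omega=\sqrt{\eta hL}=\sqrt{h/\mu}\,/N\in[1/N,1]\subseteq[q^{-L},1],
$$

so Lemma 6.1 applies. Regard $P_t$ and $Q_t$ as functions of $H$. Then

$$
(I-P_t)^2\preceq6I,\qquad\sum_tP_t^2\preceq2qLN\,I,\qquad\sum_tH^{-2}Q_t^2\preceq\frac{2qL}{N\sqrt\mu}H^{-3/2}.\tag{C.1}
$$

Write $g_t=Hz_t-(b+\zeta_t)$ with $\zeta_t=E_tz_t$. The vectors $\zeta_t$ are square-integrable martingale differences, because $E_t$ is independent of the past. The recursion is linear and time-invariant in the input $b+\zeta_t$. A constant input $b$ produces $Hz_t=(I-P_t)b$, and an impulse is the difference of two shifted constant inputs. Therefore

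$$
z_t=H^{-1}(I-P_t)b-\sum_{s<t}H^{-1}Q_{t-1-s}\,\zeta_s.\tag{C.2}
$$

Averaging over $1\le t\le\tau$ gives

$$
Mb=H^{-1}\Big(I-\frac1\tau\sum_{t=1}^\tau P_t\Big)b+\frac1\tau\sum_{s<\tau}H^{-1}(I-P_{\tau-s})\,\zeta_s.\tag{C.3}
$$

**Part (a).** The first term in (C.3) is the mean. By the Cauchy–Schwarz inequality and (C.1),

$$
\Big\|\frac1\tau\sum_{t=1}^\tau P_t\Big\|\le\sqrt{\frac{2qLN}{\tau}}\le\frac1{20}.
$$

**Part (b).** Let $Z=\sum_{t<\tau}\mathbb E\|z_t\|^2$, which is finite. The terms in (C.2) are orthogonal in $L^2$, so

$$
Z\le6\tau\|H^{-1}b\|^2+\frac{2qL}{N\sqrt\mu}\sum_{s<\tau}\mathbb E\big[z_s^\top E_sH^{-3/2}E_sz_s\big]\le6\tau\|H^{-1}b\|^2+\frac Z2,
$$

where the first inequality uses (C.1), and the second uses the independence of $E_s$ and $z_s$ together with (6.2). Hence $Z\le12\tau\|H^{-1}b\|^2$. The same orthogonality in (C.3) gives

$$
\mathbb E\|\Pi(M-\mathbb EM)b\|^2\le\frac6{\tau^2}\big\|\mathbb E[E\,\Pi H^{-2}E]\big\|\,Z,
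$$

which proves (b).

**Part (c).** The last two lines of (3.1) give $z_t=-\sum_{s<t}c_{t-s}g_s$ for deterministic scalars $c_1,c_2,\dots$. Let $\hat H_s=\sigma I-A_s$. Substituting $g_s=\hat H_sz_s-b$ repeatedly, we obtain

$$
\tau M=\sum_{r\ge0}(-1)^r\sum_{0\le t_0<\dots<t_{r+1}\le\tau}\Big(\prod_{i=0}^rc_{t_{i+1}-t_i}\Big)\hat H_{t_r}\cdots\hat H_{t_1}.
$$

The substitution $t_i\mapsto\tau-t_{r+1-i}$ preserves the index set and the scalar coefficient. Since each $\hat H_s$ is symmetric, $M^\top$ is the matrix $M$ computed with the samples $A_1,\dots,A_{\tau-1}$ in reverse order. These samples are i.i.d., which proves (c). ∎

## Appendix D: Lower Bound for Oja's Algorithm

In this section we prove Theorem 5.1. Rescale so that $\lambda_1=1$, and let $\ell_n=\log(10(n+1))$. We may assume $k\ge64\ell_n$, since otherwise the claim is trivial.

### D.1 A Gaussian Representation

In round $t$, define

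$$
R_t=y_t^\top\Sigma y_t,\qquad s_i=\frac{x_i^\top y_t}{\sqrt{R_t}},\qquad\chi_t=\sum_{i\in\mathcal B_t}s_i^2 .
$$

Given the past, the $s_i$ are standard normal. The vectors $x_i-s_i\Sigma y_t/\sqrt{R_t}$ are independent of them and have law $\mathcal N(0,\Gamma_t)$, where $\Gamma_t=\Sigma-\Sigma y_ty_t^\top\Sigma/R_t$.

Let $\mathcal G_t$ be generated by the past and the $s_i$ of round $t$. Only the direction of the iterate matters, so we may divide the update by $1+\eta_t\chi_t$. It becomes

$$
y_{t+1}=\big(I-\alpha_t(I-\Sigma)\big)y_t+\beta_t\xi_t,\qquad\alpha_t=\frac{\eta_t\chi_t}{1+\eta_t\chi_t}\in[0,1],\qquad\beta_t^2=\frac{\alpha_t^2R_t}{\chi_t},\tag{D.1}
$$

where $\alpha_t,\beta_t$ are $\mathcal G_t$-measurable and $\xi_t\mid\mathcal G_t\sim\mathcal N(0,\Gamma_t)$. By induction, $v_1^\top y_t\ne0$ almost surely, so $R_t>0$. We pad the run to $n$ rounds with idle rounds, in which $\alpha_t=\beta_t=\chi_t=0$.

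Let $\Pi_j$ project onto the span of $v_1,\dots,v_j$. We have $0\preceq\Gamma_t\preceq I$. The rank-one term in $\Gamma_t$ has trace at most one, so

$$
\operatorname{tr}(\Pi_j\Gamma_t)\ge j/2-1\ge j/4\qquad\text{for }j\in\{k,m\}.
$$

For $j\in\{1,k,m\}$, define

$$
U_{j,0}=1,\qquad U_{j,t+1}=(1-\alpha_t\delta_j)^2U_{j,t}+\beta_t^2 .
$$

Since $\delta_1=0$, the sequence $U_{1,t}$ is nondecreasing and dominates the other two.

**Lemma D.1.** *With probability at least $9/10$, we have $\sum_t\chi_t\le20n$, and for all $t\le n$ and $j\in\{k,m\}$,*

$$
(v_1^\top y_t)^2\le8\ell_nU_{1,t},\qquad\|\Pi_jy_t\|^2\ge jU_{j,t}/16 .
$$

**Lemma D.2.** *On the event of Lemma D.1, $U_{k,t}\ge U_{1,t}/4$ for all $t\le n$.*

**Proof of Theorem 5.1.** On this event,

$$
\cos^2(y_t,v_1)\le\frac{(v_1^\top y_t)^2}{\|\Pi_ky_t\|^2}\le\frac{128\,\ell_nU_{1,t}}{kU_{k,t}}\le\frac{512\,\ell_n}{k}.\qquad∎
$$

### D.2 Proof of Lemma D.1

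Fix $j$, and let $Y_t=\|\Pi_jy_t\|^2/U_{j,t}$ and $p=\beta_t^2/U_{j,t+1}\in[0,1]$. Given $\mathcal G_t$, the vector $\Pi_jy_{t+1}/\sqrt{U_{j,t+1}}$ is Gaussian with covariance $p\,\Pi_j\Gamma_t\Pi_j\preceq pI$. Its mean has squared norm at least $(1-p)Y_t$, with equality when $j=1$.

We use the following identity for $X\sim\mathcal N(a,s)$ and $2\theta s<1$:

$$
\mathbb Ee^{\theta X^2}=(1-2\theta s)^{-1/2}\exp\Big(\frac{\theta a^2}{1-2\theta s}\Big).
$$

For $j\in\{k,m\}$, apply it with $\theta=-1/2$ in an eigenbasis of the covariance. Since $\log(1+s)\ge s/(1+s)$,

$$
\mathbb E[e^{-Y_{t+1}/2}\mid\mathcal G_t]\le\exp\Big(-\frac12\cdot\frac{(1-p)Y_t+pj/4}{1+p}\Big)\le e^{-Y_t/2}+e^{-j/16},
$$

where the last inequality holds because the fraction is a convex combination of $Y_t$ and $j/8$. Initially $\mathbb Ee^{-Y_0/2}=2^{-j/2}\le e^{-j/16}$. By induction and Markov's inequality,

$$
\Pr(Y_t\le j/16)\le(t+1)e^{-j/32}\le(t+1)e^{-2\ell_n}.
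$$

For $j=1$, take $\theta=1/4$ and use $-\log(1-s)\le s/(1-s)$. This gives

$$
\mathbb E[e^{Y_{t+1}/4}\mid\mathcal G_t]\le\exp\Big(\frac14\cdot\frac{(1-p)Y_t+p}{1-p/2}\Big)\le e^{Y_t/4}+e^{1/2},
$$

because the fraction is a convex combination of $Y_t$ and $2$. As $\mathbb Ee^{Y_0/4}=\sqrt2\le e^{1/2}$, we obtain $\Pr(Y_t\ge8\ell_n)\le(t+1)e^{1/2-2\ell_n}$.

Summing over $t\le n$ and the three values of $j$ gives a failure probability of at most $(2+e^{1/2})/100<0.05$. Finally, $\mathbb E\sum_t\chi_t\le n$, so $\sum_t\chi_t>20n$ has probability at most $0.05$. ∎

### D.3 Proof of Lemma D.2

We first note that for $x\in[0,1/2]$ and $\varepsilon>0$,

$$
\log\big((1-x)^2+x^2/\varepsilon\big)\ge x-16\varepsilon.\tag{D.2}
$$

If $x\ge4\varepsilon$, the left side is at least $\log(1+2x)\ge x$. Otherwise it is at least $2\log(1-x)\ge-3x\ge x-16\varepsilon$.

We argue by induction on $t$. If $\sum_{r<t}\alpha_r<1/(8\delta_k)$, then $\prod_{r<t}(1-\alpha_r\delta_k)^2\ge3/4$, and unrolling the recursion gives $U_{k,t}\ge3U_{1,t}/4$.

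Otherwise, let $s<t$ be the largest index with $\sum_{r=s}^{t-1}\alpha_r\ge1/(8\delta_k)$. Since $\alpha_s\le1$ and $\delta_k\le1/8$, this sum is at most $1/(4\delta_k)$. Unrolling from time $s$ gives

$$
U_{k,t}\ge\frac12\sum_{r=s}^{t-1}\beta_r^2=\frac{U_{1,t}-U_{1,s}}2 .
$$

It therefore suffices to show that $U_{1,t}\ge2U_{1,s}$.

Suppose not, and let $Z_r=mU_{m,r}+U_{1,s}$ for $s\le r\le t$. Then

$$
Z_t\le(2m+1)U_{1,s}\le3mZ_s.\tag{D.3}
$$

For $s\le r<t$, Lemma D.1 and the induction hypothesis give

$$
R_r\ge\frac{\|\Pi_my_r\|^2}2\ge\frac{mU_{m,r}+kU_{k,r}}{64}\ge\frac{Z_r}{64},
$$

where the last inequality uses $kU_{k,r}\ge kU_{1,r}/4\ge U_{1,s}$. By (D.1), every non-idle round satisfies

$$
Z_{r+1}\ge\Big((1-\alpha_r\delta_m)^2+\frac{m\alpha_r^2}{64\chi_r}\Big)Z_r,
$$

and idle rounds leave $Z_r$ unchanged. Apply (D.2) with $x=\alpha_r\delta_m$ and $\varepsilon=64\delta_m^2\chi_r/m$, and sum over $r$. Using $\sum_r\chi_r\le20n$ and the hypotheses of the theorem,

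$$
\log\frac{Z_t}{Z_s}\ge\frac{\delta_m}{8\delta_k}-\frac{20480\,\delta_m^2\,n}{m}>\frac{\delta_m}{10\delta_k}\ge\log(3m).
$$

This contradicts (D.3). ∎

## Appendix E: Auxiliary Lemma

**Proof of Lemma A.1.** Let $W_k=X_k\cdots X_1$ and $W_0=I$. For a fixed vector $u$, both $\mathbb E\|X_ku\|^2$ and $\mathbb E\|X_k^\top u\|^2$ are at most $(1+\nu_k)\|u\|^2$. By independence,

$$
\max\big\{\mathbb E\|W_ku\|^2,\ \mathbb E\|W_k^\top u\|^2\big\}\le e^\nu\|u\|^2\le(1+2\nu)\|u\|^2.\tag{E.1}
$$

(a) Inequality (E.1) gives $\mathbb E\|\tilde y\|^2\le2d$. The variable $v^\top W_Kv$ has mean one and, by (E.1), variance at most $2\nu$. By Chebyshev's inequality, it is at least $1/2$ with probability at least $1-8\nu$. Given such a $W_K$, the variable $v^\top\tilde y$ is centered Gaussian with standard deviation $\|W_K^\top v\|\ge1/2$. It therefore lies in $[-\varepsilon/2,\varepsilon/2]$ with probability at most $\varepsilon$.

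(b) Let $b_k=\mathbb E\|\Pi W_k\|_F^2$. By (E.1),

$$
\mathbb E\|W_k\|_F^2=\mathbb E\|W_k^\top v\|^2+b_k\le2+b_k .
$$

Since $\Pi$ commutes with $\mathbb EX_k$, we have $\Pi W_k=(\Pi\,\mathbb EX_k)\Pi W_{k-1}+\Pi\,\Xi_kW_{k-1}$, and the two terms are orthogonal in $L^2$. Hence

$$
b_k\le\frac{b_{k-1}}{16}+\min\{\nu_k,\nu_k'\}(2+b_{k-1})\le\frac{b_{k-1}}4+2\nu_k' .
$$

Iterating from $b_0\le d$ and using $\mathbb E\|\Pi\tilde y\|^2=b_K$ completes the proof. ∎
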